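# Causal Influences over Unknown Social Learning Networks: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the causal influence of one agent on another can be estimated from the beliefs shared over a social learning network. Kayaalp and Sayed obtained an $O(1/\sqrt M)$ error from $M$ rounds, provided that the combination weights are known almost exactly and the forgetting factor is small. We construct an estimator that needs no information about the graph and allows any forgetting factor. Under regularity and excitation conditions, its error over $K$ agents is $O(\sqrt{\log K/M})$, and we prove a matching lower bound. Influence can therefore be estimated even when the weights cannot. The logarithmic rate uses a moment bound on the likelihood ratios of the influenced agent. Without that bound, the number of rounds must grow at least linearly in $K$.

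## 1. Introduction

Deciding who influences whom is difficult when a social network can be observed but not manipulated. Kayaalp and Sayed (2026) define the influence $C_{m\to k}$ of agent $m$ on agent $k$ as the long-run change in the belief of $k$ when the belief of $m$ is frozen. They express it through the combination matrix $A$ and the informativeness of the agents, and estimate it with their graph causality learning (GCL) algorithm. Their Theorem 3 states that
$$\mathbb E\,|C_{m\to k}-\widehat C_{m\to k}|=O(1/\sqrt M).$$

That theorem requires a small forgetting factor $\delta$. Its proof also requires a matrix $\widehat A$ with $\widehat A-A=o(\max\{M^{-3/2},\delta M^{-1/2}\})$. GCL builds $\widehat A$ from the adjacency matrix alone, so this amounts to knowing the weights exactly. The dependence on the network size is left unspecified. In this work, we determine the optimal error, in both $M$ and $K$, for an observer who sees only the shared beliefs.

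### 1.1 Contributions

- In Sec. 4, we reduce $C_{m\to k}$ to five quantities attached to agents $m$ and $k$.
- In Sec. 5, we estimate these quantities without the graph. Theorem 1 bounds the error by a constant times $\sqrt{\log K/M}$, for both non-Bayesian and adaptive social learning. It allows dense graphs and confounded signals.
- Theorem 2 shows that this rate is minimax optimal for all large $K$ and all $M$, even if the adjacency matrix is revealed. It also shows that the weights cannot be learned when $K>M^4$.
- Theorem 3 sharpens the original guarantee when an approximate matrix is available. It tolerates errors of order $M^{-1/2}$ for every $\delta$.

### 1.2 Challenges for estimating influence without the graph

**Too many weights.** The known formulas invert a matrix with about $K^2$ unknown entries, while we allow $M$ to be of order $\log K$.

**Dependence over time.** The data form one trajectory, which diverges when $\delta=0$. Sample weights that depend on future beliefs introduce bias.

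**Hidden private beliefs.** Influence is defined through the private belief of agent $k$. Recovering it requires separating what $k$ observes from what it hears from unknown neighbors.

## 2. Related Work

**Influence in social learning.** The models are those of Nedić et al. (2017), Lalitha et al. (2018) and Bordignon et al. (2021). The closest result is Theorem 3 of Kayaalp and Sayed (2026). Kayaalp et al. (2024) study the same kind of intervention in federated systems. Shumovskaia et al. (2023) estimate $A$ and the informativeness from shared beliefs when $\delta>0$. Their steady-state bounds are in Frobenius norm, and assume bounded log-likelihood ratios, a positive definite covariance and a separation principle. We are not aware of an earlier lower bound for estimating $C_{m\to k}$, or of a guarantee with unknown weights and $K>M$.

**Impulse responses and balancing.** Estimating dynamic responses without fitting the whole system follows Jordà (2005). The high-dimensional versions of Adamek et al. (2024) and Cha (2024) assume sparsity or coefficient decay. Approximate balancing weights appear in Athey et al. (2018). Armstrong et al. (2020) show that an $\ell_1$ bound can replace sparsity when estimating one regression coefficient. Deshpande et al. (2019) use predictable weights to debias sparse autoregressions. We borrow these ideas, and construct the weights by the potential form of Blackwell approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2003).

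**Divergences and lower bounds.** Our estimate of informativeness combines the variational formula for the KL divergence used by Nguyen et al. (2010) with exponentiated gradient updates (Kivinen and Warmuth, 1997). One lower bound adapts the sparse mixture method of Ingster et al. (2010).

**Notation.** The largest absolute entry of an array is $\|\cdot\|$. The $\ell$-th row of $Q$ is $Q_\ell$, and $\|Q\|_{\rm row}=\max_\ell\|Q_\ell\|_1$. Basis vectors are $e_\ell$ and the all-ones vector is $\mathbf 1$. A row vector $f$ is *zero-sum* if $f\mathbf 1=0$. For row-stochastic $Q$, the Dobrushin coefficient $\tau(Q)=\frac12\max_{\ell,j}\|Q_\ell-Q_j\|_1$ satisfies $\|fQ\|_1\le\tau(Q)\|f\|_1$ for zero-sum $f$.

## 3. Social Learning

There are $K\ge2$ agents and $H\ge2$ hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $\ell$ observes $\xi_{\ell,i}\sim L_\ell(\cdot|\theta^\circ)$. Observations are i.i.d. over time and may be dependent across agents. The likelihoods of each agent are mutually absolutely continuous. Its informativeness is
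$$d_\ell(\theta)=D_{\rm KL}\big(L_\ell(\cdot|\theta^\circ)\,\|\,L_\ell(\cdot|\theta)\big)<\infty .$$
We assume global identifiability: each $\theta\ne\theta^\circ$ has $d_\ell(\theta)>0$ for some $\ell$.

Given a primitive left-stochastic matrix $A=[a_{j\ell}]$, the shared beliefs $\psi$ and private beliefs $\mu$ evolve as
$$\psi_{\ell,i}(\theta)\propto L_\ell^\beta(\xi_{\ell,i}|\theta)\,\mu_{\ell,i-1}^{1-\delta}(\theta),\qquad \mu_{\ell,i}(\theta)\propto\prod_j\psi_{j,i}^{a_{j\ell}}(\theta).$$
Non-Bayesian social learning (NBSL) has $\delta=0$ and $\beta=1$. Adaptive social learning (ASL) has $0<\delta<1$ and $\beta>0$. As in GCL, the observer knows $\delta$ and $\beta$ and sees the shared beliefs at times $0,\dots,M$.

Put $\gamma=1-\delta$, $P=A^{\mathsf T}$ and $B=\gamma P$. Define $K\times H$ arrays by
$$Y_{\ell,i}(\theta)=\log\frac{\psi_{\ell,i}(\theta^\circ)}{\psi_{\ell,i}(\theta)},\qquad x_{\ell,i}(\theta)=\log\frac{L_\ell(\xi_{\ell,i}|\theta^\circ)}{L_\ell(\xi_{\ell,i}|\theta)},\qquad X_i=\beta x_i .$$
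Then
$$Y_i=BY_{i-1}+X_i.\tag{1}$$
We write $b=\mathbb EX_i=\beta d$ and $\epsilon_i=X_i-b$. The initial array $Y_0$ is independent of later observations.

## 4. Causal Effects in Social Learning

Fix $m\ne k$. Freeze the belief of $m$ at a positive vector $\mu_m$, and let $c(\theta)=\log(\mu_m(\theta^\circ)/\mu_m(\theta))$. The limiting mean of the shared log-beliefs is then the unique solution of
$$\tilde y_m=c,\qquad \tilde y_\ell=B_\ell\tilde y+b_\ell\quad(\ell\ne m).\tag{2}$$
Without intervention, it is $y=(I-B)^{-1}b$ when $\delta>0$. The influence of Kayaalp and Sayed (2026) is
$$C_{m\to k}=\sigma(P_ky)-\sigma(P_k\tilde y),\qquad \sigma(\lambda)=\Big(1+\sum_{\theta\ne\theta^\circ}e^{-\lambda(\theta)}\Big)^{-1},\tag{3}$$
where the first term is $1$ when $\delta=0$.

For zero-sum $f$, the series $f^\star=\sum_{j\ge0}fB^j$ converges, and $f^\star(I-B)=f$. Let
$$f_1=(e_m-e_k)^{\mathsf T},\qquad f_2=\gamma e_m^{\mathsf T}(P-I),\qquad \pi=e_m^{\mathsf T}+f_2^\star .$$
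If $\delta>0$, then $\pi=\delta e_m^{\mathsf T}(I-B)^{-1}$. If $\delta=0$, the series telescopes and $\pi^{\mathsf T}$ is the Perron vector of $A$. In both cases $\pi$ is a positive probability vector with $\pi(I-B)=\delta e_m^{\mathsf T}$. Define
$$u=f_1^\star b,\qquad g=\pi b,\qquad N=f_1^\star e_m,\qquad w=\pi_m=1+f_2^\star e_m .$$

**Lemma 1 (Reduced expression).** *For $s>0$, let*
$$\Psi(s,z,g)=\sigma\Big(\gamma^{-1}\big[(1-\delta/s)c-z+g/s\big]\Big),$$
*and let $\Psi(0,z,g)=1$. Then $w/N\in[\delta,1]$ and*
$$C_{m\to k}=\Psi(\delta,\,u+\beta d_k,\,g)-\Psi(w/N,\,u+\beta d_k,\,g).\tag{4}$$

**Proof.** By (2), $(I-B)\tilde y=b-e_m\zeta$ for some row vector $\zeta$. Multiplying by $\pi$ gives $\delta c=g-w\zeta$. Multiplying by $f_1^\star$ gives $c-\tilde y_k=u-N\zeta$. Hence
$$\tilde y_k=c-u+(N/w)(g-\delta c).$$
The same calculation with $b=\mathbf 1$ and $c=0$ shows that $N/w=T_k$, where
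$$T_m=0,\qquad T_\ell=1+B_\ell T\quad(\ell\neq m).\tag{5}$$
This is a discounted mean hitting time of $m$, so $1\le T_k\le1/\delta$.

For $\delta>0$, multiplying $(I-B)y=b$ by the same two vectors gives $y_k=g/\delta-u$. Finally, $P_k\tilde y=(\tilde y_k-b_k)/\gamma$ and $P_ky=(y_k-b_k)/\gamma$. Substitution into (3) proves (4). ∎

## 5. Causal Discovery without the Graph

### 5.1 Assumptions

A single integer $\kappa\ge2$, supplied to the algorithm, measures the regularity of the model.

**Assumption 1 (Regularity).**

1. The numbers $H$, $1/\gamma$, $\beta$, $1/\beta$, $\|c\|$, $\mathbb E\|X_i\|^2$ and $\mathbb E\|Y_0\|^2$ are at most $\kappa$.
2. $\gamma^\kappa\tau(P^\kappa)\le1/2$.
3. $N\ge1/\kappa$, and $g(\theta)\ge1/\kappa$ for $\theta\ne\theta^\circ$.

Every fixed model of Sec. 3 with finite second moments satisfies Assumption 1 for large $\kappa$. The bound on $X_i$ is uniform in $K$ when, for example, the log-likelihood ratios are bounded. In ASL, the conditions on $P$ and $N$ hold for every graph once $\kappa\ge1/\delta$, because $N\ge w\ge\delta$.

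**Assumption 2 (Likelihood ratios of the target).** $\mathbb E\,e^{-2x_{k,i}(\theta)}\le\kappa$ for all $\theta$.

This is a bound on the $\chi^2$ divergences of agent $k$ alone.

**Definition 1 (Excitation).** Let $\Xi=\sum_{j=0}^{\kappa-1}B^jX_{j+1}$. Agent $\ell$ is *excited* if
$$\mathbb E\|a+p\,\Xi\|\ge|p_\ell|/\kappa$$
for every zero-sum $p\in\mathbb R^{1\times K}$ and every $a\in\mathbb R^{1\times H}$.

A sufficient condition is that, for some $\theta$, no function of the other agents' simultaneous signals predicts $X_{\ell,i}(\theta)$ with mean absolute error below $1/\kappa$. This follows by conditioning on those signals and on the other rounds. Thus confounding is allowed, and an agent need not distinguish all hypotheses.

**Remark 1 (Need for excitation).** Suppose that all agents share one signal, one likelihood model and one initial belief. The data then do not depend on $A$, although $C_{m\to k}$ does. Some condition of this kind is therefore needed when $A$ is unknown.

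### 5.2 Estimating the network response

Consider the observable series
$$R_i^{(1)}=Y_{m,i}-Y_{k,i},\qquad R_i^{(2)}=Y_{m,i+1}-\gamma Y_{m,i},\qquad U_i=Y_i-\mathbf 1Y_{k,i}.$$
The averages $\bar R^{(1)}$ and $\bar R^{(2)}$ over $0\le i<M$ estimate $u$ and $g$. The numbers $N$ and $w-1$ are the cumulative responses of these two series to a unit displacement of agent $m$. We imitate such a displacement by weighting the observed states.

Fix a horizon $J$ and an agent $\ell\ne k$. Put
$$n=\lfloor M/(2\kappa)\rfloor,\qquad \mathcal T=\{\kappa,2\kappa,\dots,n\kappa\},\qquad q=2+\log(K+H+JH^2).$$
The weights $\alpha_i\in\mathbb R^H$ vanish for $i\notin\mathcal T$. Starting from $S_0=0$, set for $i\in\mathcal T$
$$\begin{aligned}\Delta_i(\alpha)&=\big(U_i\alpha-e_\ell,\ \alpha,\ \alpha\alpha_{i-1}^{\mathsf T},\dots,\alpha\alpha_{i-J}^{\mathsf T}\big),\\ \alpha_i&\in\operatorname*{arg\,min}_{\alpha\in\{\pm\kappa e_\theta\}_\theta}\|S_{i-\kappa}+\Delta_i(\alpha)\|_q,\qquad S_i=S_{i-\kappa}+\Delta_i(\alpha_i).\end{aligned}\tag{6}$$
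Here the blocks are stacked into one vector, and ties are broken by a fixed rule. The first block creates the displacement and the second cancels intercepts. The remaining blocks decorrelate the weights over time, which is what yields the sharp power of $\log K$.

Writing $\alpha_i^{(\ell)}$ for these weights, we estimate the sum of the first $J$ responses by
$$\Gamma_r=\frac1n\sum_{i\in\mathcal T}\sum_{j=0}^{J-1}\big(R^{(r)}_{i+j}-\bar R^{(r)}\big)\alpha_i^{(m)},\qquad r=1,2.\tag{7}$$

A crude matrix estimate suffices for the later responses. Form the columns
$$\frac1{\gamma n}\sum_{i\in\mathcal T}(Y_{i+1}-\gamma\mathbf 1Y_{k,i})\,\alpha_i^{(\ell)},\qquad \ell\ne k.\tag{8}$$
Choose column $k$ so that the rows sum to one, and replace each row by an $\ell_1$-nearest probability vector. Call the result $\widehat P$.

For row-stochastic $Q$, let $f_r(Q)$ be $f_r$ with $Q$ in place of $P$. Define
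$$t_r(Q)=\sum_{j\ge J}f_r(Q)(\gamma Q)^je_m\quad\text{if }\gamma^\kappa\tau(Q^\kappa)\le\tfrac34,$$
and $t_r(Q)=0$ otherwise.

### 5.3 Estimating informativeness

Fix $\theta\ne\theta^\circ$ and suppress it from the notation. Let $\varphi(t)=t-1+e^{-t}\ge0$. Since $\mathbb Ee^{-x_{k,i}}=1$,
$$\mathbb E\,\varphi(x_{k,i}+z)=d_k+\varphi(z)\qquad(z\in\mathbb R).\tag{9}$$
Thus $d_k$ is a minimal prediction risk, and estimating it does not require identifying the neighbors of $k$.

For a probability row vector $p$, define the convex loss
$$F_i(p)=\varphi\big(\beta^{-1}[Y_{k,i+1}-\gamma Y_{k,i}-\gamma pU_i]\big).$$
Let $\mathcal I=\{0\le i<M:\|U_i\|\le16\kappa^2\}$. Start from the uniform vector $p_0$. For $i\in\mathcal I$, update entrywise
$$p_{i+1}\propto p_i\exp\{-\eta\nabla F_i(p_i)\},\qquad \eta=\sqrt{\log K/M}.$$
At other times, keep $p_{i+1}=p_i$. Set
$$\widehat d_k=\frac1{\max\{1,|\mathcal I|\}}\sum_{i\in\mathcal I}F_i(p_i).\tag{10}$$

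**Algorithm 1 (Graph-free causality learning).** The *full* version uses $J=\lceil14\kappa\log\min\{K,M\}\rceil$. The *truncated* version uses $J=\lceil14\kappa\log M\rceil$. If $M<2\max\{J,\kappa\}$, output zero. Otherwise:

1. Choose $\widehat\theta$ to maximize $\sum_{i<M}[\log\psi_{m,i+1}(\theta)-\gamma\log\psi_{m,i}(\theta)]$. Use it in place of $\theta^\circ$ below.
2. Set $\widehat u=\bar R^{(1)}$ and $\widehat g=\bar R^{(2)}$, and compute $\widehat d_k$ by (10).
3. Set $\widehat N=\Gamma_1+t_1(\widehat P)$ and $\widehat w=1+\Gamma_2+t_2(\widehat P)$. The truncated version omits $t_1$ and $t_2$.
4. Clip $\widehat s=\widehat w/\max\{\widehat N,1/\kappa\}$ to $[\delta,1]$. Clip the entries of $\widehat z=\widehat u+\beta\widehat d_k$ to $[-5\kappa^2,5\kappa^2]$, and those of $\widehat g$ to $[1/\kappa,\kappa]$.
5. Output $\widehat C_{m\to k}=\Psi(\delta,\widehat z,\widehat g)-\Psi(\widehat s,\widehat z,\widehat g)$.

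## 6. Theoretical Results

Below, $c_\kappa$ denotes a constant that depends only on $\kappa$.

### 6.1 Unknown networks

**Theorem 1 (Causal influence estimation without the graph).** *Let Assumptions 1 and 2 hold. If every agent is excited, the full version of Algorithm 1 satisfies, for all $K\ge2$ and $M\ge1$,*
$$\boxed{\ \mathbb E\,|C_{m\to k}-\widehat C_{m\to k}|\le c_\kappa\sqrt{\frac{\log K}{M}}\ }$$
*If only agent $m$ is assumed to be excited, the truncated version has expected error at most $c_\kappa\sqrt{\log(KM)/M}$.*

**Proof.** See Appendix A. ∎

The second statement allows the other agents to be uninformative or perfectly correlated with one another. In that case $A$ need not be identifiable.

For given $K,\delta,\beta,\kappa$ and uniform $\mu_m$, let $\mathcal M$ be the class of models that satisfy Assumptions 1 and 2 with every agent excited. Let $\mathcal M'$ be the same class without Assumption 2.

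**Theorem 2 (Lower bounds).** *For each $\delta\in[0,1)$ and $\beta>0$, there are $\kappa_0,K_0,c_0>0$ such that the following hold for all $\kappa\ge\kappa_0$, $K\ge K_0$ and $M\ge1$. The estimators may be given $\theta^\circ$ and the adjacency matrix.*

*(a)* $\displaystyle\inf_{\widehat C}\sup_{\mathcal M}\mathbb E|C_{m\to k}-\widehat C|\ge c_0\min\{1,\sqrt{\log K/M}\}$.

*(b)* $\displaystyle\inf_{\widehat C}\sup_{\mathcal M'}\mathbb E|C_{m\to k}-\widehat C|\ge c_0\min\{1,\sqrt{K/M}\}$.

*(c) If $K>M^4$, then* $\displaystyle\inf_{\widehat P}\sup_{\mathcal M}\mathbb E\|\widehat P-P\|_{\rm row}\ge1/4$.

**Proof.** See Appendix B. ∎

The error of Algorithm 1 never exceeds $2$. Hence the minimax risk over $\mathcal M$ has exact order $\min\{1,\sqrt{\log K/M}\}$.

### 6.2 Special cases

**Approximately known weights.** Suppose that a left-stochastic matrix $\widehat A$ is available, possibly computed from the same data. The *plug-in* version of Algorithm 1 takes $J=0$, $\Gamma_r=0$ and $\widehat P=\widehat A^{\mathsf T}$. It replaces (10) by the GCL formula
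$$\widehat d_k=\frac1{\beta M}\sum_{i<M}(Y_{k,i+1}-\gamma\widehat P_kY_i).$$

**Theorem 3 (Robustness to weight errors).** *Under Assumption 1 alone, the plug-in version satisfies*
$$\mathbb E|C_{m\to k}-\widehat C_{m\to k}|\le c_\kappa\big(M^{-1/2}+\mathbb E\|\widehat P-P\|_{\rm row}\big).$$

**Proof.** See Appendix C. ∎

For NBSL, the tolerated error thus improves from $o(M^{-3/2})$ to $O(M^{-1/2})$.

**Fixed networks.** Let $\Sigma=\mathbb E\,\epsilon_i\epsilon_i^{\mathsf T}$.

**Corollary 1.** *Consider a fixed model of Sec. 3 with finite second moments and any $\delta\in[0,1)$. Suppose that $[\mathbf 1,\Sigma,P\Sigma,\dots,P^{K-1}\Sigma]$ has rank $K$. For every sufficiently large $\kappa$, the plug-in version with $\widehat P$ from (8) has expected error $O(1/\sqrt M)$.*

**Proof.** See Appendix C. ∎

The corollary needs neither the graph nor Assumption 2. Its rank condition holds whenever $\Sigma$ is nonsingular, and it can also hold with uninformative agents.

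## 7. Conclusion

We determined the minimax rate for estimating the causal influence between two agents of an unknown social learning network. At fixed regularity, order $\varepsilon^{-2}\log K$ rounds are necessary and sufficient for a small error $\varepsilon$.

The bounds concern one prescribed pair of agents. The algorithm needs a valid value of $\kappa$, and we have not optimized $c_\kappa$, which our proof allows to be exponential in a power of $\kappa$. Adapting to $\kappa$ and finding the exact rate over $\mathcal M'$ remain open.

## Appendix A. Proof of Theorem 1

In this appendix, $\lesssim$ hides factors that depend only on $\kappa$. The values of $M$ for which the algorithm outputs zero by default are bounded in terms of $\kappa$, so we may ignore them.

Let $\bar K=K$ for the full version and $\bar K=KM$ for the truncated version, and put $\varepsilon_M=\sqrt{\log\bar K/M}$. Then
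$$n\gtrsim M,\qquad J+q\lesssim\log\bar K,\qquad J^2\lesssim\sqrt M.\tag{11}$$
Until Sec. A.5, we run the algorithm with $\theta^\circ$ in place of $\widehat\theta$. Let $\mathcal F_i$ be generated by $Y_0,X_1,\dots,X_i$.

### A.1 Time averages

Assumption 1 gives, for zero-sum $f$,
$$\|fB^j\|_1\le2^{-\lfloor j/\kappa\rfloor}\|f\|_1.\tag{12}$$
Each series $R^{(r)}$ has the form $R_i=fY_i+hX_{i+1}$, with $(f,h)=(f_1,0)$ or $(f_2,e_m^{\mathsf T})$. Its limiting mean $R_\infty=(f^\star+h)b$ is $u$ or $g$, respectively.

Let $f^{[J]}=\sum_{j<J}fB^j$. For any $J\ge1$, iterating (1) yields
$$\sum_{j<J}R_{i+j}=f^{[J]}U_i+\sum_{t=1}^J\omega_tX_{i+t},\qquad\omega_t=h+f^{[J-t]}.\tag{13}$$
By (12), uniformly in $J$,
$$\|f^{[J]}\|_1\lesssim1,\qquad\|\omega_t\|_1\lesssim1,\qquad\Big\|\sum_t\omega_tb-JR_\infty\Big\|\lesssim1.\tag{14}$$

**Lemma 2.** *We have $\mathbb E\|U_i\|^2\lesssim1$ and $\mathbb E\|\bar R-R_\infty\|^2\lesssim1/M$. The event $\mathcal E=\{\sum_{i<M}\|U_i\|\le8\kappa^2M\}$ has probability at least $1-1/M$.*

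**Proof.** Write $X_0=Y_0$. Applying (12) to each $(e_\ell-e_k)^{\mathsf T}$ gives
$$\|U_i\|\le2\sum_{t=0}^i2^{-\lfloor(i-t)/\kappa\rfloor}\|X_t\|.$$
Minkowski's inequality gives the first claim. Summing over $i$ gives $\sum_{i<M}\|U_i\|\le4\kappa\sum_{t<M}\|X_t\|$. By Chebyshev's inequality, the last sum exceeds $2\kappa M$ with probability at most $1/M$.

For the average, use (13) and (14) with $i=0$ and $J=M$. The terms $\omega_t\epsilon_t$ are independent and centered, with bounded second moments. ∎

### A.2 Balancing

**Lemma 3.** *If agent $\ell\ne k$ is excited, then (6) satisfies $\mathbb E\|S_{n\kappa}\|^2\lesssim nq$.*

**Proof.** For $q\ge2$, the function $\Phi=\|\cdot\|_q^2$ satisfies (Dümbgen et al., 2010)
$$\Phi(S+\Delta)\le\Phi(S)+\langle\nabla\Phi(S),\Delta\rangle+(q-1)\|\Delta\|_q^2.\tag{15}$$
Fix $i\in\mathcal T$. All earlier weights are $\mathcal F_{i-\kappa}$-measurable. Hence there are $\mathcal F_{i-\kappa}$-measurable row vectors $p$ and $a$ such that
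$$\langle\nabla\Phi(S_{i-\kappa}),\Delta_i(\alpha)\rangle=(pU_i+a)\alpha-p_\ell .$$
The minimum of this expression over the allowed $\alpha$ is $-\kappa\|pU_i+a\|-p_\ell$.

Now $pU_i=p'Y_i$, where $p'=p-(p\mathbf 1)e_k^{\mathsf T}$ is zero-sum and $p'_\ell=p_\ell$. Also, $Y_i-B^\kappa Y_{i-\kappa}$ is independent of $\mathcal F_{i-\kappa}$ and distributed as $\Xi$. By excitation, the minimum has conditional expectation at most $-|p_\ell|-p_\ell\le0$.

The choice of $q$ gives $\|\Delta_i(\alpha)\|_q\le e\|\Delta_i(\alpha)\|\lesssim1+\|U_i\|$ for every allowed $\alpha$. The greedy choice in (6) does at least as well as the minimizer of the linear term. Thus (15) and Lemma 2 give $\mathbb E\Phi(S_i)-\mathbb E\Phi(S_{i-\kappa})\lesssim q$. Summing over $\mathcal T$ proves the claim. ∎

### A.3 Cumulative responses

**Lemma 4.** *If $m$ is excited, then $\mathbb E|\Gamma_r-f_r^{[J]}e_m|\lesssim\varepsilon_M$ for $r=1,2$.*

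**Proof.** Drop the indices $r$ and $m$ from the series and weights, and let $\bar\alpha=n^{-1}\sum_i\alpha_i$. By (13),
$$\Gamma-f^{[J]}e_m=f^{[J]}\Big(\frac1n\sum_iU_i\alpha_i-e_m\Big)+\Big(\sum_t\omega_tb-J\bar R\Big)\bar\alpha+\frac1n\sum_\nu\sum_{t=1}^J\omega_t\epsilon_\nu\alpha_{\nu-t}.$$
The first term has $L^2$ norm $\lesssim\varepsilon_M$ by (14) and Lemma 3.

In the second term, the bracket has $L^2$ norm $\lesssim1+J/\sqrt M\lesssim1$, and $\bar\alpha$ has $L^2$ norm $\lesssim\varepsilon_M$. Their product has $L^1$ norm $\lesssim\varepsilon_M$.

The third term is a sum of martingale differences indexed by $\nu$. The matrices $\Omega_{tt'}=\mathbb E[(\omega_t\epsilon_1)^{\mathsf T}(\omega_{t'}\epsilon_1)]$ have bounded entries. Since $\epsilon_\nu$ is independent of $\mathcal F_{\nu-1}$, the second moment of this term is
$$\frac1{n^2}\sum_{t,t'}\Big\langle\Omega_{tt'},\ \mathbb E\sum_\nu\alpha_{\nu-t}\alpha_{\nu-t'}^{\mathsf T}\Big\rangle .$$
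For $t=t'$, the inner sum has entries at most $n\kappa^2$. For $t\ne t'$, it is a block of $S_{n\kappa}$ or the transpose of one. By Lemma 3 and (11), the display is
$$\lesssim\frac{Jn+J^2\sqrt{nq}}{n^2}\lesssim\varepsilon_M^2 .\qquad∎$$

**Lemma 5.** *For every row-stochastic $Q$ and every $J\ge0$,*
$$|t_r(Q)-t_r(P)|\lesssim(4/5)^{J/\kappa}\,\|Q-P\|_{\rm row}.$$

**Proof.** Let $D=\|Q-P\|_{\rm row}$, so that $|\tau(Q^\kappa)-\tau(P^\kappa)|\le\kappa D$. If $\gamma^\kappa\tau(Q^\kappa)>3/4$, then $D\ge1/(4\kappa)$. In this case $t_r(Q)=0$, while $|t_r(P)|\lesssim2^{-J/\kappa}$ by (12).

Otherwise, $(\gamma Q)^j$ contracts zero-sum vectors in $\ell_1$ by the factor $(3/4)^{\lfloor j/\kappa\rfloor}$. We have
$$f_r(Q)(\gamma Q)^j-f_rB^j=(f_r(Q)-f_r)(\gamma Q)^j+\gamma\sum_{t<j}f_rB^t(Q-P)(\gamma Q)^{j-1-t}.$$
Each vector that multiplies a power of $\gamma Q$ on the right is zero-sum. The right side therefore has $\ell_1$ norm $\lesssim(j+1)(3/4)^{j/\kappa}D$. Summing over $j\ge J$ proves the claim. ∎

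Suppose that every agent is excited. Since $Y_{i+1}-\gamma\mathbf 1Y_{k,i}=BU_i+b+\epsilon_{i+1}$, column (8) differs from $Pe_\ell$ by
$$P\Big(\frac1n\sum_iU_i\alpha_i-e_\ell\Big)+\frac{b\bar\alpha}{\gamma}+\frac1{\gamma n}\sum_i\epsilon_{i+1}\alpha_i,$$
with the weights of agent $\ell$. Each entry has $L^2$ norm $\lesssim\sqrt{q/M}$, by Lemma 3 and martingale orthogonality. Completing column $k$ and projecting the rows each at most double the $\ell_1$ error of a row. Hence, in the full version,
$$\mathbb E\|\widehat P-P\|_{\rm row}\lesssim\min\{1,K^3/\sqrt M\}.\tag{16}$$

In that version, $(4/5)^{J/\kappa}\le\min\{K,M\}^{-3}$. Lemma 5 and (16) then bound the expected tail error by a constant times $M^{-1/2}$, whether $K\le M$ or $K>M$. In the truncated version, the omitted tail is $\lesssim2^{-J/\kappa}\le M^{-1}$. Together with Lemma 4, both versions satisfy
$$\mathbb E|\widehat N-N|+\mathbb E|\widehat w-w|\lesssim\varepsilon_M.\tag{17}$$

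### A.4 Informativeness

**Lemma 6.** *Under Assumptions 1 and 2, $\mathbb E[\|\widehat d_k-d_k\|\,1_{\mathcal E}]\lesssim\sqrt{\log K/M}$.*

**Proof.** Fix $\theta\ne\theta^\circ$. By (1),
$$F_i(p)=\varphi(x_{k,i+1}+z_i(p)),\qquad z_i(p)=\gamma\beta^{-1}(P_k-p)U_i .$$
The event $\{i\in\mathcal I\}$ and the variable $z_i(p_i)$ are $\mathcal F_i$-measurable, and $|z_i(p)|\lesssim1$ on that event. By the two assumptions, the variables $F_i(p_i)$, $F_i(P_k)$ and $\|\nabla F_i(p_i)\|$, restricted to that event, have bounded second moments. By (9), for $i\in\mathcal I$,
$$\mathbb E[F_i(p_i)\mid\mathcal F_i]\ge d_k=\mathbb E[F_i(P_k)\mid\mathcal F_i].$$

The deterministic regret bound for exponentiated gradient (Beck and Teboulle, 2003) gives
$$\sum_{i\in\mathcal I}\big(F_i(p_i)-F_i(P_k)\big)\le V:=\frac{\log K}\eta+\frac\eta2\sum_{i\in\mathcal I}\|\nabla F_i(p_i)\|^2,$$
and $\mathbb EV\lesssim\sqrt{M\log K}$. Consequently,
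$$\sum_{i\in\mathcal I}\big(F_i(p_i)-\mathbb E[F_i(p_i)|\mathcal F_i]\big)\le\sum_{i\in\mathcal I}\big(F_i(p_i)-d_k\big)\le V+\sum_{i\in\mathcal I}\big(F_i(P_k)-d_k\big).$$
The first and last sums are martingales with second moments $\lesssim M$. On $\mathcal E$ we have $|\mathcal I|\ge M/2$. Dividing by $|\mathcal I|$ and summing over $\theta$ proves the claim. ∎

### A.5 Completion of the proof

By (12), $\|u+b_k\|\le(4\kappa+1)\sqrt\kappa\le5\kappa^2$. The true parameters therefore lie in the clipping box of Step 4, and clipping does not increase errors. Since $w\le1$ and $N\ge1/\kappa$,
$$|\widehat s-w/N|\le\kappa|\widehat w-w|+\kappa^2|\widehat N-N|.$$

On this box, each argument $\lambda(\theta)$ of $\sigma$ in the definition of $\Psi$ is at least $1/(\kappa s)-c_\kappa$. Its partial derivatives are $\lesssim s^{-2}$ in absolute value. Since $|\partial\sigma/\partial\lambda(\theta)|\le e^{-\lambda(\theta)}$, the partial derivatives of $\Psi$ are $\lesssim s^{-2}e^{-1/(\kappa s)}\lesssim1$. When $\delta=0$, $\Psi$ is also continuous at $s=0$. Thus $\Psi$ is Lipschitz, uniformly in $\delta$, and Lemma 1 gives
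$$|\widehat C_{m\to k}-C_{m\to k}|\lesssim\|\widehat u-u\|+\|\widehat g-g\|+\|\widehat d_k-d_k\|+|\widehat N-N|+|\widehat w-w|,\tag{18}$$
where the norms range over $\theta\ne\theta^\circ$. On $\mathcal E$, apply Lemmas 2 and 6 and (17). The complement of $\mathcal E$ contributes at most $2/M$.

Finally, $\widehat\theta\ne\theta^\circ$ implies that $\bar R^{(2)}(\theta)\le0$ for some wrong $\theta$. Since $g(\theta)\ge1/\kappa$, Lemma 2 shows that this has probability $\lesssim1/M$. Outside this event, the algorithm coincides with the one just analyzed. ∎

## Appendix B. Proof of Theorem 2

In this appendix, constants depend only on $\delta$ and $\beta$, and $K$ is large. We use Le Cam's two-point bound: if two laws have total variation distance at most $1/2$ and their targets are at distance at least $D$, then the maximal risk is at least $D/4$. One law may be a mixture of models whose targets are all at distance at least $D$ from the other target.

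### B.1 A family of models

Take $H=2$, so that the arrays reduce to vectors and $\sigma$ is the logistic function. Any random variable $x$ with $\mathbb Ee^{-x}=1$ is a log-likelihood ratio: use $x$ as the signal, and tilt its law by $e^{-x}$ under the wrong hypothesis.

A *coin agent* has $x=\log\cosh a+a\zeta$, where $\zeta$ is a uniform sign. A *standard* coin has $a=1$ and informativeness $d_0=\log\cosh1$. A Gaussian variable $G\sim\mathcal N(d_0,2d_0)$ is also a log-likelihood ratio.

All agents will have independent signals. Those other than $k$ will be coins with informativeness in $[d_0/2,d_0]$, and $m$ will be standard. The variable $x_k$ will contain an independent summand $G$. Put $\rho=\gamma/2$, and for row-stochastic $Q$ let
$$P=\tfrac14\mathbf 1e_m^{\mathsf T}+\tfrac1{4K}\mathbf 1\mathbf 1^{\mathsf T}+\tfrac12Q .$$
The graph is always complete, so the adjacency matrix reveals nothing. Moreover, $\tau(P)\le1/2$, $N\ge w\ge1/4$, and $T_\ell\le4$ in (5). Every agent is excited by the criterion after Definition 1. The models in Secs. B.2 and B.4 therefore belong to $\mathcal M$ for $\kappa\ge\kappa_0$.

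The minimax risk is nonincreasing in $M$. For parts (a) and (c), we may thus assume $M\ge\log K$.

### B.2 Part (a) when $K\le M^4$

Let $x_k=G$, let all coins be standard, and let $Y_0=0$. For a small constant $c_1$, set
$$J=\Big\lfloor\frac{\log\min\{K,M\}}{4\log(1/\rho)}\Big\rfloor\asymp\log K,\qquad\varepsilon=\frac{c_1}{\sqrt{JM}}.$$
Partition the agents other than $m$ and $k$ into groups $\mathcal G_1,\dots,\mathcal G_J,\mathcal O$, each of size at least $\sqrt K$. Put $\mathcal G_0=\{m\}$.

In $Q$, the rows in $\mathcal G_j$ are uniform on $\mathcal G_{j-1}$ for $j\ge1$. All other rows are uniform on $\mathcal O$. Obtain $Q'$ by moving mass $\varepsilon\rho^{-j}$ in row $k$ uniformly from $\mathcal O$ to $\mathcal G_j$, for $1\le j\le J$. The total mass moved is at most $2\varepsilon\min\{K,M\}^{1/4}\le1$.

*The laws are close.* Let $Z_{j,i}$ be the average of $Y_i$ over $\mathcal G_j$ minus its average over $\mathcal O$. With bars denoting group averages, both models satisfy, for $i,j\ge1$,
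$$Z_{0,i}=\epsilon_{m,i}-\bar\epsilon_{\mathcal O,i},\qquad Z_{j,i}=\rho Z_{j-1,i-1}+\bar\epsilon_{\mathcal G_j,i}-\bar\epsilon_{\mathcal O,i}.$$
Hence $Z_{j,i}$ equals $\rho^j\epsilon_{m,i-j}1_{\{i>j\}}$ up to a remainder of $L^2$ norm $\lesssim K^{-1/4}$.

The two transition kernels differ only in the mean of the Gaussian coordinate $k$. The difference is $\rho\varepsilon\sum_j\rho^{-j}Z_{j,i}$, whose second moment is $\lesssim\varepsilon^2(J+1)$. By the chain rule, the KL divergence between the trajectories is $\lesssim M\varepsilon^2J=c_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation by $1/2$.

*The influences differ.* The solution $T$ of (5) is constant on each group, and induction gives $T_{\mathcal O}-T_{\mathcal G_j}=\rho^jT_{\mathcal O}$. Thus
$$(B_k-B'_k)T=\rho\varepsilon JT_{\mathcal O}\ge\rho\varepsilon J .$$
On the agents other than $m$, we have $T-T'=B'(T-T')+(B-B')T$. Iterating this identity gives $T_k-T_k'\ge\rho\varepsilon J$.

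All agents have informativeness $d_0$. The first term of (3) is therefore the same in both models, while $P_k\tilde y=\beta d_0(T_k-1)/\gamma$, and likewise in the second model. Since $T_k,T_k'\in[1,4]$, the influences differ by $\gtrsim\varepsilon J\asymp\sqrt{\log K/M}$.

### B.3 Exchanging heard and observed information

In the remaining constructions, $Q_\ell=e_m^{\mathsf T}$ for $\ell\ne k$, and $Q_k$ is supported outside $\{m,k\}$. Let $Y_{k,0}=0$. For $\ell\ne k$, let $Y_{\ell,0}=\beta x_{\ell,0}$ with a fresh signal. The models being compared differ only in $Q_k$ and in the law of $x_k$.

All rows of $P$ other than row $k$ coincide. By (1), a bijection that is common to these models transforms the data into the coin signals at times $0,\dots,M$ and the variables
$$O_i=\rho Q_kx_i+x_{k,i+1},\qquad0\le i<M.\tag{19}$$
The pairs formed by $O_i$ and the coins at time $i$ are i.i.d.

**Lemma 7.** *Suppose that two such models have the same value of $\rho Q_kd+d_k$, and that $d_k,d_k'\lesssim1$. Then $|C_{m\to k}-C'_{m\to k}|\gtrsim|d_k-d_k'|$.*

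**Proof.** For $\ell\notin\{m,k\}$, the difference $\tilde y_\ell-b_\ell$ does not depend on $\ell$. Row $k$ of (2) therefore involves $Q_k$ and $d_k$ only through $\rho Q_kd+d_k$. Hence $\tilde y$ is the same in both models, and so is $y$ when $\delta>0$. Both $\lambda=P_ky$ and $\tilde\lambda=P_k\tilde y$ then shift by $\beta(d_k-d_k')/\gamma$.

In either model, $0\le\tilde\lambda\le4\|b\|$. Also $y\ge\tilde y$, so $\lambda-\tilde\lambda\ge y_m/4\ge\beta d_0/4$. We read $\lambda=\infty$ when $\delta=0$. Since $\sigma'$ is strictly decreasing on $[0,\infty)$, the difference $\sigma'(\tilde\lambda)-\sigma'(\lambda)$ is bounded below by a positive constant along the shift. Integrating proves the claim. ∎

### B.4 Parts (a) and (c) when $K>M^4$

For a large constant $c_2$, put
$$s=\lceil c_2\sqrt{M/\log K}\rceil\lesssim K^{1/8},\qquad\Delta=s\log\cosh(\rho/s)\asymp1/s .$$
Form $s$ groups of $n_0=\lfloor K/(2s)\rfloor$ standard coin agents. The remaining agents other than $m$ and $k$ form a set $\mathcal O$ of coins with informativeness $d_0-\Delta/\rho\ge d_0/2$. Consider the following models.

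- In the null model, $Q_k$ is uniform on $\mathcal O$ and $x_k=G+\Delta+\rho\bar\zeta'$. Here $\bar\zeta'$ is the average of $s$ private signs. The choice of $\Delta$ gives $\mathbb Ee^{-x_k}=1$.
- In model $S$, the set $S$ contains one agent from each group, $Q_k$ is uniform on $S$, and $x_k=G$.

By Lemma 7, the influence in each model $S$ differs from that in the null model by $\gtrsim\Delta\gtrsim\sqrt{\log K/M}$. The corresponding rows $P_k$ are at $\ell_1$ distance $1$. It remains to show that the null law is close to the uniform mixture over $S$.

After subtracting $\rho d_0$, the variable (19) is $G+\rho\bar\zeta_S$ in model $S$, where $\bar\zeta_S$ averages the signs in $S$. In the null model it is $G+\rho\bar\zeta'$ plus a centered function of the coins in $\mathcal O$, of variance $\lesssim1/K$. Let $\mathbb Q$ be the law obtained by deleting this last term. By convexity of the KL divergence, the null law has divergence $\lesssim M/K$ from $\mathbb Q$.

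Let $\Lambda_S$ be the one-round likelihood ratio of model $S$ with respect to $\mathbb Q$. For two sets $S$ and $S'$, put $t=|S\cap S'|$ and $Z=(\rho/s)\sum_{\ell\in S\cap S'}\zeta_\ell$. Integrating out the signs outside $S\cap S'$ shows that $\mathbb E_{\mathbb Q}\Lambda_S\Lambda_{S'}-1$ is the $\chi^2$ divergence between the joint law of $(\zeta_{S\cap S'},O_i)$ in model $S$ and the product of its marginals.

By data processing, replacing $O_i$ with $Z+G$ cannot decrease this divergence. Let $\phi$ be the $\mathcal N(0,2d_0)$ density. Jensen's inequality gives $\mathbb E\phi(o-Z)\ge\phi(o)e^{-\mathbb EZ^2/(4d_0)}$. Therefore
$$\mathbb E_{\mathbb Q}\Lambda_S\Lambda_{S'}\le\int\frac{\mathbb E[\phi(o-Z)^2]}{\mathbb E\phi(o-Z)}\,do\le e^{\mathbb EZ^2/(4d_0)}\,\mathbb Ee^{Z^2/(2d_0)}\le e^{c_3t/s^2}.$$
The last step holds with an absolute constant $c_3$, because $|Z|\le1$ and $\mathbb EZ^2\le t/s^2$.

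For independent uniform $S$ and $S'$, the overlap $t$ is binomial with parameters $s$ and $1/n_0$. Taking $c_2^2\ge4c_3$ gives
$$1+\chi^2(\text{mixture}\,\|\,\mathbb Q)\le\mathbb Ee^{c_3Mt/s^2}\le\exp\big(sK^{1/4}/n_0\big)=1+O(K^{-1/2}).$$
The total variation between the mixture and the null law is thus below $1/2$ for large $K$. This proves (c) and completes the proof of (a).

### B.5 Part (b)

Use the setting of Sec. B.3 with two groups of at least $K/3$ coin agents, of informativeness $d_0$ and $d_0/2$. In the first model, $Q_k$ is uniform on the first group and $x_k=G$.

Put $\varepsilon=c_4\min\{1,\sqrt{K/M}\}$ and $\Delta=\rho\varepsilon d_0/2$. In the second model, move mass $\varepsilon$ of $Q_k$ uniformly to the second group. Let $x_k=G+\Delta$ with probability $1-p$, and $x_k=G-t$ otherwise, where $t$ solves
$$(1-p)e^{-\Delta}+pe^t=1 .$$
This is a log-likelihood ratio. As $p\to0$, we have $pt^2\to0$, so the model belongs to $\mathcal M'$ for small $p$.

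In the same limit, the value of (3) and the trajectory law converge to those of recursion (1) with $x_k=G+\Delta$, the law in total variation. Lemma 7 uses only the means, so it applies to this limit and gives a separation $\gtrsim\varepsilon$.

In the limit, the conditional mean of $O_i$ given the coins differs from that in the first model by a centered variable of variance $\lesssim\varepsilon^2/K$. The KL divergence is therefore $\lesssim M\varepsilon^2/K\le c_4^2$. Choosing first $c_4$ and then $p$ small proves (b). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Lemma 5 with $J=0$ gives $|\widehat N-N|+|\widehat w-w|\lesssim\|\widehat P-P\|_{\rm row}$. Since $P_k-\widehat P_k$ is zero-sum,
$$\beta(\widehat d_k-d_k)=\frac1M\sum_{i=1}^M\epsilon_{k,i}+\gamma(P_k-\widehat P_k)\frac1M\sum_{i<M}U_i .$$
The first term has $L^2$ norm $\lesssim M^{-1/2}$. On $\mathcal E$, the second has norm at most $8\kappa^2\|\widehat P-P\|_{\rm row}$. Insert these bounds and Lemma 2 into (18), and treat $\mathcal E^c$ and $\{\widehat\theta\ne\theta^\circ\}$ as in Sec. A.5. ∎

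**Corollary 1.** Let $\Xi_K=\sum_{j<K}B^jX_{j+1}$, and let $\Xi_K'$ be an independent copy. For $\kappa\ge K$, conditioning on the remaining terms of $\Xi$ and using the triangle inequality gives
$$\mathbb E\|a+p\,\Xi\|\ge\tfrac12\,\mathbb E\|p(\Xi_K-\Xi_K')\|.$$
The right side is a seminorm in $p$ that does not depend on $\kappa$. It vanishes only if $pP^j\Sigma=0$ for all $j<K$. By the rank condition, it is a norm on zero-sum vectors, so every agent is excited for large $\kappa$.

Assumption 1 also holds for large $\kappa$. Lemma 3 and the derivation of (16) remain valid with $J=0$. Hence $\mathbb E\|\widehat P-P\|_{\rm row}=O(M^{-1/2})$, and Theorem 3 applies. ∎
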